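# A Size Dichotomy for Phrase Decomposition Forests with Gaps

Claude

*Autonomous unpublished manuscript*

The phrase decomposition forest of Chung, Fang, Gildea, and Štefankovič packs every derivation of a word-aligned sentence pair into minimal rules in cubic space. We determine how far this construction extends when phrases may have a bounded number of gaps. If gaps are confined to one language, a phrase can have exponentially many minimal rules, and yet all derivations can be packed, once each, into a forest of size $O(n^3)$. This order is optimal. If a phrase may have even a single gap, in either language, then for almost all one-to-one alignments every forest has size $2^{\Omega(n)}$. In the single-gap case, this remains true if the forest is asked to keep only a constant fraction of the derivations. We also show that, with gaps in both languages and weights on phrases, no polynomial-time algorithm approximately samples derivations unless NP = RP.

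## 1. Introduction

Chung et al. (2014) learn translation rules in two stages. They first pack all decompositions of a word-aligned sentence pair into minimal rules into a phrase decomposition forest, and they then sample tree fragments from that forest. Peng and Gildea (2014) run a type-based sampler on the same structure. The first stage depends on a structural fact, Lemma 2 of Chung et al.: a phrase with more than one minimal rule has only binary ones. This limits the forest to size $O(n^3)$ for sentences of length $n$.

That lemma concerns phrases that are contiguous in both languages. Hand-aligned text contains configurations that call for gaps (Wellington, Waxmonsky, and Melamed 2006), and translation models have admitted gaps in two ways. Multi bottom-up tree transducers allow them in the target language (Braune et al. 2013; Seemann, Braune, and Maletti 2015). Other models allow them in both languages (Galley and Manning 2010; Kaeshammer 2015). In this article, we ask for which bounds on gaps a compact forest of minimal derivations exists.

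Earlier work on factoring rules with gaps seeks a single good decomposition (Gómez-Rodríguez et al. 2009; Sagot and Satta 2010; Crescenzi et al. 2013). The compact representations of all minimal decompositions that we know of (Zhang, Gildea, and Chiang 2008; Chung et al. 2014) require phrases without gaps. The closest lower bound is that of Gildea and Štefankovič (2007), who use expander graphs to show that some permutations force every tabular parsing strategy to keep track of linearly many boundaries. Their result bounds the cost of parsing with one rule, whereas ours bounds the space needed to represent all ways of factoring it.

We settle the question for every finite bound on gaps. After giving definitions in Section 2, we show in Section 3 that the worst-case size of the smallest forest is $\Theta(n^3)$ when gaps occur in only one language. The difficulty is that minimality constrains every pair of boundaries in a rule, and rules can be arbitrarily long. We reduce minimality to local tests on one canonical bracketing of the rule, which we obtain by adapting the operator precedence relations of Floyd (1963). In Section 4, we prove exponential lower bounds for all remaining cases. In Section 5, we show that dispensing with the forest does not help in those cases, because weighted sampling is itself intractable unless NP = RP.

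## 2. Derivations with Gaps

An example shows what changes when gaps are allowed. Let $m\ge 3$ be odd, and align identical symbols in the sentences

$$x_1y_1z_1\,x_2y_2z_2\cdots x_my_mz_m \qquad\text{and}\qquad x_1\cdots x_m\,y_1\cdots y_m\,z_1\cdots z_m$$

Suppose that a phrase must be contiguous in the first sentence and may have one gap in the second. The $3m-3$ words from $y_1$ through $x_m$ form a phrase $S$. Every span of one or two words inside $S$ is a phrase. Every longer span strictly inside $S$ falls into three pieces in the second sentence, and so is not a phrase.

A minimal rule for $S$ therefore cuts it into pieces of one or two words, with no two single words in a row. Each group of six words can be cut independently as $(2,2,2)$ or as $(2,1,2,1)$. Thus $S$ has at least $2^{(m-1)/2}$ minimal rules, and the derivations below $S$ have different lengths. Lemmas 2 and 3 of Chung et al. (2014) both fail, and we cannot afford a hyperedge for each minimal rule.

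### 2.1 Phrases and Derivations

Following Chung et al., we assume that unaligned words have been removed. A **block** is a nonempty set of source and target words such that no alignment link has exactly one end in the set. Its **fan-out** is $(a,b)$ if it consists of $a$ maximal spans in the source and $b$ in the target. A block is determined by its source words, and intersection and containment of blocks can be read off their source words.

A **profile** $F$ is a nonempty set of pairs of positive integers that is closed under decreasing either coordinate. A **phrase** is a block whose fan-out lies in $F$. The profile is **two-sided** if it contains both $(1,2)$ and $(2,1)$, and **one-sided** otherwise. Up to exchanging the languages, every finite one-sided profile is $\{(1,1),\ldots,(1,k)\}$ for some $k$. The smallest two-sided profile is the **single-gap profile** $\{(1,1),(1,2),(2,1)\}$.

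Two sets **overlap** if they intersect and neither contains the other. A family of sets is **laminar** if no two of its members overlap.

**Definition 1**
A **derivation** is a laminar family of phrases to which no further phrase can be added.

Each member of a derivation is the left-hand side of a rule. The nonterminals of the rule are the largest members strictly inside it, and the remaining words are terminals. A phrase can be added to a laminar family containing the whole sentence pair exactly when it can be factored out of one of these rules. Derivations are therefore the trees of minimal rules. For $F=\{(1,1)\}$, they are the trees of the forest of Chung et al.

### 2.2 Forests

Our lower bounds should not depend on a particular way of packing, so we allow forests with arbitrary auxiliary nodes. A **forest** is a finite acyclic hypergraph with a goal node. Each hyperedge has a head, a list of tails, and a list of phrases called its **labels**; either list may be empty. The **size** of a forest is the number of hyperedges plus the total length of these lists.

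A **tree** rooted at a node consists of a hyperedge with that head together with a tree for each tail. It is **complete** if it is rooted at the goal. Its **yield** is the collection of all labels on its hyperedges.

**Definition 2**
A forest is **sound** if the yield of every complete tree is laminar and has no repeated label. It **covers** a derivation if some complete tree has that derivation as its yield. A sound forest is **exact** if taking yields is a bijection from its complete trees to the derivations.

The forest of Chung et al. is exact when each hyperedge is labeled with its head. Our upper bound produces exact forests, while the lower bounds of Theorems 2–4 assume only soundness. We will use the following normal form.

**Lemma 1**
A forest of size $s$ can be replaced by a forest with the same yields, at most $2s$ nodes, and at most $s$ hyperedges with two tails, in which each hyperedge has either no label and at most two tails, or one label and no tails.

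**Proof**
Discard the nodes at which no tree is rooted, along with their hyperedges. There are now no more nodes than hyperedges. Turn each label into a new tail node that yields only that label. Then replace each hyperedge having $r>2$ tails with a sequence of $r-1$ binary hyperedges. ■

## 3. Gaps in One Language

In this section, $F=\{(1,1),\ldots,(1,k)\}$, the alignment may be many-to-many, and the source sentence has $n$ words. For $0\le i<j\le n$, we write $[i,j]$ for the span between source positions $i$ and $j$.

Let $\mathcal P$ consist of the source spans of all phrases, together with all one-word spans. One-word spans overlap nothing. Hence the maximal laminar subfamilies of $\mathcal P$ are the derivations, each augmented with the same set of one-word spans. We work with $\mathcal P$, and erase the extra labels at the end.

A **chain** is a sequence of positions $p_0<\cdots<p_m$, with $m\ge2$, such that every $[p_{r-1},p_r]$ is in $\mathcal P$. A **shortcut** of the chain is a span $[p_r,p_t]\in\mathcal P$ with $t\ge r+2$, other than $[p_0,p_m]$.

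Consider a laminar subfamily of $\mathcal P$ containing $[0,n]$ and all one-word spans. The children of each member longer than one word form a chain. A new span can be added exactly when it is a shortcut of the chain of the smallest member containing it. Thus a derivation is obtained, in exactly one way, by choosing a chain without shortcuts for $[0,n]$ and then doing the same recursively for each piece. Our task is to pack the chains without shortcuts.

### 3.1 Precedence Between Positions

When two phrases without gaps overlap, both of their differences are phrases. Half of this property survives, by a standard inequality for cuts known as posimodularity. For a set $T$ of target words, let $\phi(T)$ be its number of maximal spans.

**Lemma 2**
If $x<a<b<y$ and $[x,b],[a,y]\in\mathcal P$, then $[x,a]\in\mathcal P$ or $[b,y]\in\mathcal P$.

**Proof**
Both given spans have at least two words, so they are phrases. Let $T$ and $T'$ be their target sets. Then $[x,a]$ and $[b,y]$ are the source spans of blocks with target sets $T\setminus T'$ and $T'\setminus T$.

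Add a dummy word at each end of the target sentence, and say that a set separates two adjacent words if it contains exactly one of them. A set with $\phi$ spans separates $2\phi$ adjacent pairs. A pair separated by one of the two differences is separated by $T$ or by $T'$. A pair separated by both differences has one word in each, and is separated by both $T$ and $T'$. Therefore

$$\phi(T\setminus T')+\phi(T'\setminus T)\le\phi(T)+\phi(T')\le 2k$$

and one of the differences has at most $k$ spans. ■

For positions $a<b$, we write $a\gtrdot b$ if

$$[a,y]\in\mathcal P\ \Rightarrow\ [b,y]\in\mathcal P\qquad\text{for all } y>b \tag{1}$$

and we write $a\lessdot b$ otherwise. If $a\lessdot b$, some $y>b$ has $[a,y]\in\mathcal P$ and $[b,y]\notin\mathcal P$. Applying Lemma 2 with this $y$ shows that, whenever $a\lessdot b$,

$$[x,b]\in\mathcal P\ \Rightarrow\ [x,a]\in\mathcal P\qquad\text{for all } x<a \tag{2}$$

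Given positions $p_0<\cdots<p_m$, we classify each pair $(a,b)$ of them with $a<b$, other than $(p_0,p_m)$. The pair is **rising** if $a=p_0$, and **falling** if $b=p_m$. In the remaining cases, it is rising if $a\lessdot b$ and falling if $a\gtrdot b$.

A **bracketing** is a binary tree whose leaves, in order, are the pairs $(p_{r-1},p_r)$. We write $(a,c,b)$ for an internal node $(a,b)$ with children $(a,c)$ and $(c,b)$, and call $c$ its split point. A bracketing is **canonical** if every left child is rising and every right child is falling.

**Lemma 3**
Every sequence $p_0<\cdots<p_m$ with $m\ge1$ has exactly one canonical bracketing.

**Proof**
We use induction on $m$, the case $m=1$ being trivial. For $m\ge2$, the first leaf is rising and the last is falling, so some rising leaf $(a,c)$ is followed by a falling leaf $(c,b)$. In a canonical bracketing, the former is a left child and the latter is a right child. Both parents have split point $c$, so the two leaves are siblings.

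Deleting $c$ does not change the classification of any remaining pair. Merging these two leaves is therefore a bijection onto the canonical bracketings of the sequence without $c$. ■

### 3.2 Testing Minimality Locally

For a position $p$ of a chain, let $p^-$ and $p^+$ be its predecessor and successor in the chain. The next lemma is the main step of the construction.

**Lemma 4**
A chain $p_0<\cdots<p_m$ has no shortcut if and only if every internal node $(a,c,b)$ of its canonical bracketing passes the following tests:

1. If the node is not the root, then $[a,b]\notin\mathcal P$.
2. If $a\ne p_0$, then $[a^-,c]\notin\mathcal P$.
3. If $b\ne p_m$, then $[c,b^+]\notin\mathcal P$.

**Proof**
A failed test exhibits a shortcut. For the converse, suppose that all tests are passed but that a shortcut exists.

Visit the internal nodes one at a time, children before parents, and delete the split point of each. When $c$ is deleted at node $(a,c,b)$, its nearest remaining neighbors are $a$ and $b$. Say that a shortcut expires when the first of its endpoints is deleted. Every shortcut expires, because only $p_0$ and $p_m$ remain at the end. Choose a shortcut that expires last, and suppose that this happens at node $(a,c,b)$.

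Suppose first that the shortcut is $[c,y]$. Because $y$ is still present, $y\ge b$. If $y=b$, then the child $(c,b)$ is a shortcut, so it is an internal node, and it fails test 1. If $y>b$, then $b\ne p_m$, and the fact that $(c,b)$ is falling means that $c\gtrdot b$. Equation (1) gives $[b,y]\in\mathcal P$. This span is not $[p_0,p_m]$, and it cannot be a shortcut, because it would expire later than $[c,y]$. Hence $y=b^+$, and test 3 fails.

Now suppose that the shortcut is $[x,c]$, so that $x\le a$. If $x=a$, the child $(a,c)$ fails test 1. If $x<a$, then $a\ne p_0$, so $a\lessdot c$, and Equation (2) gives $[x,a]\in\mathcal P$. As before, this forces $x=a^-$, and test 2 fails. ■

### 3.3 Constructing the Forest

Tests 2 and 3 mention positions outside the node being tested. To keep the forest cubic, we record only the effect that these positions have on the tests. For $[a,b]\in\mathcal P$, define

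$$L(a,b)=\{x<a : [x,b]\in\mathcal P\}\qquad R(a,b)=\{y>b:[a,y]\in\mathcal P\}$$

We call $L(a,b)$ a **left signature** at $a$, and $R(a,b)$ a **right signature** at $b$. Test 2 says that $c\notin R(a^-,a)$, and test 3 says that $c\notin L(b,b^+)$.

**Lemma 5**
At each position, there are at most $\kappa=\min(n,\,2k^2+k+1)$ distinct left signatures, and at most $\kappa$ distinct right signatures.

**Proof**
By symmetry, it suffices to consider the left signatures at a position $a$. The bound $n$ is clear. The span $[a,a+1]$ contributes one signature. Every other $[a,b]\in\mathcal P$ is a phrase; let $T_b$ be its target set.

Let $W$ be the set of target words all of whose links lead into $[0,a]$. This set is disjoint from every $T_b$. Let $E_b$ be the set of adjacent pairs of target words with one word in $W$ and the other in $T_b$. The sets $T_b$ grow with $b$, so the sets $E_b$ are nested. Each has at most $2k$ elements, so $E_b$ takes at most $2k+1$ values.

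For $x<a$, the span $[x,b]$ is the source span of a block if and only if $[x,a]$ is. In that case, the target set $T$ of $[x,a]$ lies in $W$, and

$$\phi(T\cup T_b)=\phi(T)+\phi(T_b)-|\{e\in E_b: e\cap T\neq\emptyset\}|$$

Thus $L(a,b)$ is determined by $E_b$ and by $\phi(T_b)\in\{1,\ldots,k\}$. This gives at most $k(2k+1)$ further signatures. ■

A **mark** at a position is either the symbol $\bot$, which indicates an end of a chain, or a pair $\alpha=(R_\alpha,L_\alpha)$ of a right and a left signature at that position. We write $a^\alpha$ for position $a$ with mark $\alpha$.

The forest has a **span node** $[a,b]$ for each member of $\mathcal P$, with goal $[0,n]$. It also has an **auxiliary node** $\langle a^\alpha,b^\beta\rangle$ for all $a<b$ and all marks $\alpha,\beta$ that are not both $\bot$. Table 1 lists the hyperedges. In the table, $a<c<b$ and $\gamma\ne\bot$, and a split is **legal** if

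$$\big(\alpha=\bot\ \text{ or }\ (a\lessdot c\text{ and }c\notin R_\alpha)\big)\quad\text{and}\quad\big(\beta=\bot\ \text{ or }\ (c\gtrdot b\text{ and }c\notin L_\beta)\big)$$

**Table 1**
Hyperedges of the forest.

| Type | Hyperedge | Condition | Label |
|---|---|---|---|
| Word | $\emptyset\to[a,a+1]$ | none | $[a,a+1]$ |
| Piece | $[a,b]\to\langle a^\alpha,b^\beta\rangle$ | $L_\alpha=L(a,b)$ unless $\alpha=\bot$; $R_\beta=R(a,b)$ unless $\beta=\bot$ | none |
| Join | $\langle a^\alpha,c^\gamma\rangle,\langle c^\gamma,b^\beta\rangle\to\langle a^\alpha,b^\beta\rangle$ | legal split, and $[a,b]\notin\mathcal P$ | none |
| Close | $\langle a^\bot,c^\gamma\rangle,\langle c^\gamma,b^\bot\rangle\to[a,b]$ | $[a,b]\in\mathcal P$ | $[a,b]$ |

We can now prove our upper bound.

**Theorem 1**
For the profile $\{(1,1),\ldots,(1,k)\}$, every alignment with $n$ source words has an exact forest of size $O(\kappa^6n^3)$, which can be constructed in polynomial time. The size is $O(n^3)$ for each fixed $k$, and is $O(n^9)$ regardless of $k$.

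**Proof**
A hyperedge of Table 1 is specified by its type, at most three positions, and their marks. By Lemma 5, each position has at most $\kappa^2+1$ marks, which gives the bound on size. The family $\mathcal P$, the precedence relations, and the signatures can all be tabulated in polynomial time from their definitions. The hypergraph is acyclic, because Piece hyperedges lead from span nodes to auxiliary nodes, and Join and Close hyperedges lengthen the span.

Take a tree rooted at a span node of at least two words, and follow it down until span nodes are next reached. These nodes form a chain, and the Close and Join hyperedges above them form a bracketing of that chain. The ends of the chain have mark $\bot$. Each interior position $p$ has a single mark, and the two Piece hyperedges next to $p$ force this mark to be $(R(p^-,p),L(p,p^+))$.

At the root of a bracketing, the left child is always rising, the right child is always falling, and all three tests are vacuous. At any other internal node, given the forced marks, the Join condition says exactly that the left child is rising, the right child is falling, and the three tests are passed.

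By Lemmas 3 and 4, each chain without shortcuts arises exactly once, and no other chain arises. By induction on span length, complete trees correspond bijectively to maximal laminar subfamilies of $\mathcal P$, and each member appears once as a label. Erasing the one-word labels that are not phrases gives an exact forest. ■

### 3.4 A Cubic Lower Bound

Chung et al. observe that their forest has cubic size on a monotone alignment. We show that no use of auxiliary nodes can reduce this. The argument is modeled on the lower bound of Schnorr (1976) for monotone computation of clique polynomials.

**Theorem 2**
Fix a one-sided profile and the monotone one-to-one alignment of length $n\ge5$. Every sound forest that covers all derivations has size at least $\lfloor (n-2)/3\rfloor^3$.

**Proof**
The phrases are exactly the spans. Place the positions $0,\ldots,n$ in order around a circle, and draw each span as a chord. A laminar family has at most $2n-1$ chords, with equality exactly when it is a triangulation of the polygon, sides included. The triangulations are the derivations.

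Put three positions, called hubs, at angles $0^\circ$, $120^\circ$, and $240^\circ$. Put the others in three clusters within $1^\circ$ of the angles $60^\circ$, $180^\circ$, and $300^\circ$, with at least $\lfloor(n-2)/3\rfloor$ positions in each. Call a chord **long** if it joins two different clusters.

For a triple $x$ consisting of one position from each cluster, form a triangulation $D_x$ by drawing the triangle $x$ and then joining each hub to all vertices of its region outside that triangle. The three long chords of $D_x$ subtend at most $122^\circ$ each, and its other chords subtend at most $61^\circ$. In any triangulation, the sides of a triangle containing the center subtend angles that sum to $360^\circ$. Hence every triangulation made from chords of the various $D_x$ contains a triangle of long chords.

Apply Lemma 1, and fix a complete tree for each $D_x$. In this tree, take a lowest hyperedge $h_x$ whose subtree yields at least two long chords. It has two tails, and the subtree at each tail yields exactly one long chord.

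Suppose that $h_x=h_y$, and exchange the subtrees at the first tail between the two trees. The two new yields are laminar, have no repetitions, and contain $2(2n-1)$ labels in total. Both are therefore triangulations. The one obtained from $D_x$ has exactly three long chords, which must form a triangle, and two of them are sides of $x$. So the long chord brought in equals the long chord taken out. The same holds for the second tail. The triangles $x$ and $y$ thus share two sides, and $x=y$.

The hyperedges $h_x$ are therefore distinct, and the bound follows from Lemma 1. ■

## 4. Gaps in Both Languages

For the rest of the article, alignments are one-to-one. We identify linked words, so that an alignment is a set of $n$ words with two linear orders. A **pair** is a set of two words, and it is **adjacent** if the words are consecutive in at least one order. A **matching** is a family of disjoint adjacent pairs. Under a two-sided profile, every adjacent pair is a phrase, so every matching is contained in a derivation.

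Our method is the substitution argument for monotone circuits of Valiant (1980) and Jerrum and Snir (1982). Amarilli et al. (2020, Corollary 8.5) prove a general bound of this kind, exponential in treewidth, for decomposable circuits that represent monotone CNF formulas of bounded arity and degree. Lemma 8 is an instance of the same phenomenon. We prove it directly, because we need the intermediate step in order to treat forests that omit derivations.

### 4.1 Random Alignments

A set of words is **balanced** if its size is between $n/10$ and $9n/10$. We call an alignment **scattered** if it has the following two properties:

- (S1) Every balanced set has more than $n/60$ maximal spans in at least one language.
- (S2) Every set with fan-out $(1,1)$, $(1,2)$, or $(2,1)$ has at most 3 words or at least $n-1$ words.

Property (S1) is the kind of expansion used by Gildea and Štefankovič (2007).

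**Lemma 6**
A uniformly random one-to-one alignment is scattered with probability $1-o(1)$.

**Proof**
Let $H$ be the binary entropy function. In one sentence, a set with at most $n/60$ spans is determined by at most $n/30$ of the $n+1$ boundary positions, so there are at most $2^{H(1/30)(n+1)}$ such sets. A given source set of size $m$ is aligned to a given target set of size $m$ with probability $1/\binom nm$. For balanced sets, this is at most $(n+1)2^{-H(1/10)n}$. Because $2H(1/30)<0.43$ and $H(1/10)>0.46$, a union bound shows that (S1) fails with probability $o(1)$.

For (S2), let $r=n-m$. One sentence has $r+1$ spans of length $m$. The other has at most $m(r+1)^2$ sets of size $m$ with at most two spans, as we see by choosing the length of the first span and the numbers of words skipped before each span. The expected number of violating sets of size $m$ is therefore at most

$$2m(r+1)^3\Big/\binom nm$$

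This is $O(1/n)$ for $m\in\{4,5\}$ and for $r\in\{2,3,4,5\}$, and it is $O(1/n^2)$ uniformly for $6\le m\le n-6$. The sum over $4\le m\le n-2$ is $O(1/n)$. ■

A set $U$ **splits** a pair if it contains exactly one of its words. In a scattered alignment, every balanced set splits at least $n/60-1$ disjoint adjacent pairs. To find them, choose a language in which the set has more than $n/60$ spans, and pair the last word of each span but the final one with the word that follows it.

### 4.2 Cuts Defined by Forest Nodes

In the next two lemmas, labels may be arbitrary sets of words. Let $q=\lceil n/20\rceil$.

**Lemma 7**
For every sound forest of size $s$, there is a collection $\mathcal U$ of at most $2s$ balanced sets with the following property. If the yield of a complete tree contains at least $3q$ pairs, then some $U\in\mathcal U$ splits none of the pairs in that yield.

**Proof**
Apply Lemma 1. For each node $u$, let $U_u$ be the union of all pairs occurring in yields of trees rooted at $u$. Let $\mathcal U$ consist of those $U_u$ that are balanced.

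Given a complete tree with at least $3q$ pairs, descend from the root, always moving to a subtree with the most pairs, until fewer than $2q$ pairs remain. We arrive at a subtree, rooted at some node $u$, with at least $q$ pairs. More than $q$ pairs lie outside it.

The pairs inside the subtree are contained in $U_u$. Suppose that a pair $e$ outside the subtree meets $U_u$. Then $e$ meets a pair $e'$ in some tree rooted at $u$. Substituting that tree for our subtree gives a complete tree in which $e$ and $e'$ either overlap or are a repeated label. This contradicts soundness, so the outside pairs are disjoint from $U_u$.

Thus $U_u$ splits no pair in the yield. These pairs are disjoint from one another, so $U_u$ and its complement each have at least $2q\ge n/10$ words. ■

**Lemma 8**
Fix a scattered alignment with $n$ sufficiently large. If a forest is sound and every matching is contained in the yield of one of its complete trees, then its size is at least $2^{n/700}$.

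**Proof**
Let each word independently choose one of four directions at random: left or right, in the source or the target. It points to its neighbor in that direction, if there is one. Select each pair of words that point to each other. The selected pairs form a matching. Each adjacent pair is selected with probability at least $1/16$, and disjoint pairs are selected independently.

Extend the selected pairs to a maximal matching. This matching meets each of $\lfloor n/2\rfloor$ disjoint pairs that are adjacent in the source, so it has at least $(n-1)/4\ge3q$ members. It is contained in a yield, so, by Lemma 7, some $U\in\mathcal U$ splits no selected pair.

For a fixed balanced set $U$, this event has probability at most $(15/16)^{n/60-1}$. For a forest of size $s$, a union bound gives

$$1\le 2s\,(15/16)^{n/60-1}$$

The lemma follows because $\log_2(16/15)/60>1/650$. ■

### 4.3 Exponential Lower Bounds

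**Theorem 3**
Fix a two-sided profile $F$. For a $1-o(1)$ fraction of the one-to-one alignments of length $n$, every sound forest that covers all derivations has size at least $2^{n/700}$. If $(2,2)\in F$, this holds for every one-to-one alignment once $n$ is sufficiently large.

**Proof**
Every matching is contained in a derivation, so the first claim follows from Lemmas 6 and 8. If $(2,2)\in F$, any two words form a phrase, and any family of disjoint pairs is contained in a derivation. We can then apply Lemma 8 to a scattered alignment of the same words, whatever the given alignment may be. ■

One might hope to avoid this bound by pruning. With a single gap, however, a small forest misses nearly all derivations.

**Theorem 4**
There is a constant $c>0$ such that the following holds under the single-gap profile, for a $1-o(1)$ fraction of the one-to-one alignments of length $n$. A sound forest of size $s$ covers at most a fraction $s\,2^{-cn}$ of the derivations.

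**Proof**
Fix a scattered alignment with $n$ large. Single words and the whole sentence belong to every derivation. By (S2), every other phrase is either **small**, with two or three words, or **large**, with $n-1$ words.

Every phrase is a span in at least one language. There are thus at most four large phrases, and each word lies in at most ten small ones. Let $G$ be the graph on the small and large phrases in which overlapping phrases are neighbors. A small phrase has at most 34 neighbors. A large phrase overlaps only phrases containing the word that it omits, so it has at most 13. Put $\Delta=34$. The derivations correspond to the maximal independent sets of $G$.

We first check that every derivation $D$ has at least $3q$ pairs. It has at most one large phrase. Among $\lfloor n/2\rfloor$ disjoint pairs adjacent in the source, at most one overlaps that phrase. By maximality, each of the others belongs to $D$ or overlaps a small member of $D$. The small members therefore cover at least $\lfloor n/2\rfloor-1$ words, and at least $n/6-1$ of them are pairwise disjoint. A three-word member contains an adjacent pair, which either belongs to $D$ or overlaps a member of $D$. In the latter case, that member is a pair inside the same three words. Hence $D$ has at least $n/6-1\ge3q$ pairs.

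By Lemma 7, it now suffices to bound, for a fixed balanced set $U$, the fraction of derivations that contain no pair split by $U$. A ball of radius two in $G$ has at most $\Delta^2+1$ vertices. Among the adjacent pairs split by $U$, we can therefore greedily choose $e_1,\ldots,e_t$ at mutual distance at least three, with

$$t\ge\frac{n/60-1}{\Delta^2+1}$$

Let $\mathcal D_i$ be the set of derivations containing none of $e_1,\ldots,e_i$, so that $\mathcal D_0$ is the set of all derivations. Given $D\in\mathcal D_i$, insert $e_i$, delete its neighbors, and extend the result to a maximal independent set in some fixed way. Any vertex added in the last step is a neighbor of a deleted vertex. All changes thus lie within distance two of $e_i$, and the result belongs to $\mathcal D_{i-1}\setminus\mathcal D_i$. For the same reason, each result has at most $K=2^{\Delta^2+1}$ preimages. Therefore $|\mathcal D_i|\le K(|\mathcal D_{i-1}|-|\mathcal D_i|)$, or

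$$|\mathcal D_i|\le\frac K{K+1}\,|\mathcal D_{i-1}|$$

Summing over $U\in\mathcal U$, the covered fraction is at most $2s\,(K/(K+1))^t$. Because $t=\Omega(n)$, this proves the theorem. ■

### 4.4 Contiguity Is Not Sufficient

It may seem that Theorem 1 holds simply because phrases are spans of one sentence. Contiguity does make it easy to pack all laminar families. It does not suffice for packing exactly the maximal ones.

**Proposition 1**
For arbitrarily large $N$, there is a family of spans of a sentence of length $N$ such that every exact forest for its maximal laminar subfamilies has size $2^{\Omega(N)}$.

**Proof**
List the adjacent pairs of a scattered alignment of length $n$ as $e_1,\ldots,e_M$, where $n-1\le M\le2n$, and let $N=3M$. Take the whole sentence, all one-word spans, and the spans

$$A_r=[3r-3,3r-1]\qquad B_r=[3r-2,3r]\qquad C_{rt}=[3r-1,3t-1]$$

where $C_{rt}$ is included when $r<t$ and $e_r$ meets $e_t$. Among the $A$ and $B$ spans, the only overlaps are between $A_r$ and $B_r$, and the only ones that overlap $C_{rt}$ are $B_r$ and $B_t$.

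A laminar family with no $C$ span, containing the whole sentence and all one-word spans, is thus maximal exactly when it contains one of $A_r,B_r$ for each $r$ and the pairs $e_r$ for which it contains $A_r$ form a matching. Given an exact forest, delete the hyperedges with a $C$ label, replace each label $A_r$ with $e_r$, and erase all other labels. The yields are now the matchings, and Lemma 8 applies. ■

## 5. Application to Sampling

We now return to the task for which the forest was introduced. Given a positive weight $w(S)$ for each phrase, we wish to sample a derivation from

$$P(D)\propto\prod_{S\in D}w(S) \tag{3}$$

This is the special case of Equation (1) of Chung et al. in which the weight of a minimal rule depends only on the phrase that it rewrites.

For a finite one-sided profile, Theorem 1 solves the problem. We give each hyperedge the product of the weights of its labels, compute inside weights, and sample top–down (Chappelier and Rajman 2000). Once the forest is built, this produces an exact sample in $O(n^3)$ arithmetic operations.

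For a two-sided profile, Theorem 3 leaves open the possibility of a sampler that never builds a forest. To rule this out, we first count derivations.

**Lemma 9**
A one-to-one alignment of length $n$ has at most $n^{2n}$ derivations. If $(2,2)\notin F$, it has at most $2^{12n}$.

**Proof**
A derivation is a rooted tree with the $n$ words as leaves and fewer than $n$ internal nodes. It is determined by the number of internal nodes and the parent of each of the at most $2n-2$ other nodes, which gives the first bound.

If $(2,2)\notin F$, every phrase is a span in at least one language. The members that are spans of two or more words in a given language form a bracketing of that sentence. This can be written as a string of length at most $3n$ over three symbols, so there are at most $4^{3n}$ possibilities for each language. ■

In particular, when $(2,2)\notin F$, listing all derivations gives an exact forest of size $2^{O(n)}$, and Theorem 3 is tight up to the constant in the exponent.

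We use the following result of Alimonti and Kann (2000), combined with the PCP theorem (Arora et al. 1998). There is a constant $\varepsilon>0$ such that, in graphs $G$ of maximum degree three, it is NP-hard to find an independent set of size at least $(1-\varepsilon)\alpha(G)$, where $\alpha(G)$ is the maximum size. Our reduction subdivides edges in the manner of Poljak (1974). Related hardness results are known for packing split intervals (Bar-Yehuda et al. 2006) and for phrase alignment when the word alignment is not given (DeNero and Klein 2008).

**Theorem 5**
Fix a two-sided profile $F$. Suppose that the input is a one-to-one alignment, a list $Q$ of phrases of at most three words, and a positive integer $\lambda$ in unary, with $w(S)=\lambda$ for $S\in Q$ and $w(S)=1$ otherwise. Unless NP = RP, no randomized polynomial-time algorithm samples within total variation distance $1/2$ of Equation (3) on all inputs. If $(2,2)\notin F$, this holds with $\lambda$ fixed to an absolute constant.

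**Proof**
Let $G$ have maximum degree three, with $N$ vertices and $M$ edges. For each vertex $v$, create words $v_1,v_2,v_3$ and $v_1',v_2',v_3'$. For each edge $e$, create a word $m_e$. The number of words is $n=6N+M\le15N/2$.

We specify the two sentences by listing disjoint substrings of each. For each vertex $v$, we use

$$\text{source: } v_1'\,v_1\,v_3\,v_2\,v_2'\qquad\qquad\text{target: } v_1\,v_2\,v_3\,v_3'$$

Each primed word has now been placed in one language, and we say that it is free in the other.

At each vertex, assign distinct indices from $\{1,2,3\}$ to the incident edges. Consider an edge $e=uv$ with index $i$ at $u$ and index $j$ at $v$. If $u_i'$ and $v_j'$ are free in the same language, add the substring $u_i'\,m_e\,v_j'$ to that language. Otherwise, add $u_i'\,m_e$ to the language in which $u_i'$ is free, and add $m_e\,v_j'$ to the other. Complete each sentence by concatenating its substrings and its remaining words in any order.

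Let $Q$ contain the triple $X_v=\{v_1,v_2,v_3\}$ for each vertex, and, for each edge as above, the four pairs

$$\{u_i,u_i'\}\qquad\{u_i',m_e\}\qquad\{m_e,v_j'\}\qquad\{v_j',v_j\}$$

The triples have fan-out $(1,1)$ and the pairs are adjacent, so all are phrases. No member of $Q$ contains another. A subfamily of $Q$ therefore lies in a derivation if and only if its members are disjoint.

The intersection graph of $Q$ is $G$ with four new vertices placed along each edge. A disjoint subfamily has at most two pairs from each edge, and at most one if it contains the triples at both ends of that edge. Given a disjoint subfamily of size $2M+t$, take the vertices whose triples it contains, and delete one endpoint of each edge among them. This leaves an independent set of size at least $t$. Conversely, the triples of an independent set can be extended by two pairs from each edge. Hence

$$\max_D|D\cap Q|=2M+\alpha(G)$$

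Call $D$ **poor** if $|D\cap Q|<2M+(1-\varepsilon)\alpha(G)$. Because $\alpha(G)\ge N/4\ge n/30$, the weight of a poor derivation is at most $\lambda^{-\varepsilon n/30}$ times the largest weight. By Lemma 9, there are at most $z^n$ derivations, where $z=n^2$ in general and $z=2^{12}$ if $(2,2)\notin F$. Set $\lambda=(2z)^{\lceil30/\varepsilon\rceil}$, which is polynomial in $n$ in the first case and constant in the second. Then

$$P(D\text{ is poor})\le z^n\lambda^{-\varepsilon n/30}\le2^{-n}$$

A sampler as in the statement would return a derivation that is not poor with probability at least $1/2-2^{-n}$. From such a derivation we recover an independent set of size at least $(1-\varepsilon)\alpha(G)$. Repeating and keeping the largest set would give NP $\subseteq$ BPP, which implies NP = RP (Ko 1982). ■

## 6. Conclusion

For every finite profile, we have determined whether minimal derivations can be packed compactly. The worst-case size of the smallest exact forest is $\Theta(n^3)$ for one-sided profiles and $2^{\Omega(n)}$ for two-sided profiles. The cubic bound of Chung et al. thus extends to any fixed number of gaps in one language, even though the lemma from which they derive it fails there, and it extends to no other finite profile.

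These results are asymptotic. We have not optimized the dependence on $k$ in Theorem 1, and the constants in Section 4 say nothing about sentences of ordinary length. The exponential bounds concern minimal rules with any number of nonterminals, as in the original forest. Capping that number leaves polynomially many rules, but excludes some derivations. Finally, Theorem 5 uses nonuniform weights, and we do not know whether single-gap derivations can be sampled uniformly in polynomial time. Theorem 4 shows that a uniform sampler, even an approximate one, could not draw its samples from a single sound forest of polynomial size.
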